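# NEWTON'S METHOD FOR RANDOMLY PERTURBED NONCONVEX PROBLEMS WITH A FIXED NUMBER OF OBJECTIVES: POLYNOMIALLY MANY CONVERGENCE BALLS COVER A BOUNDED PARETO SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m\ge2$ possibly nonconvex objectives in $l$ variables, to which independent Gaussian linear and diagonal quadratic terms of standard deviation $\sigma\le 1$ have been added. The gradients, the Hessians and the Lipschitz constants of the Hessians are assumed to be bounded by one on $[-2,2]^l$. We prove that, outside an event of probability $\delta$, all Pareto optima in $[-1,1]^l$ lie on at most $K=(lm/(\sigma\delta))^{O(m)}$ patches of dimension $m-1$. Each patch is parametrized by a quadratically convergent Newton iteration for the optimality system, and every $1/K$-approximate Pareto optimum in that cube satisfies a Kantorovich-type criterion. For fixed $m$ these bounds are polynomial in the dimension. The exponent in the number of patches has to grow linearly with $m$. As an application, polynomially many covering patches can be computed from approximate Pareto sets of inverse polynomial accuracy. For fixed $m$ and Hessians of fixed bandwidth, this takes expected polynomial time outside the same exceptional event.

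**Key words.** Multiobjective optimization; Pareto set; Newton method; convergence ball; nonconvex optimization; smoothed analysis

**AMS subject classifications.** Primary, 90C29, 90C26; Secondary, 65K05, 65Y20

## 1. Introduction

Let $F=(F_1,\dots,F_m)^T$, with $m\ge2$, be twice continuously differentiable on an open set $U\subseteq\mathbb R^l$. This paper concerns the set of all Pareto optima of

$$\min_{x\in U}F(x).\tag{1.1}$$

Fliege, Graña Drummond and Svaiter [11] extended Newton's method to (1.1). Wang, Hu, Yu, Li and Yang [21] made its theory quantitative, giving explicit convergence criteria and an explicit radius for the convergence ball around a Pareto optimum. Both papers require positive definite Hessians. Safeguarded variants handle nonconvex objectives [12], but each run still seeks a single critical point. In the experiments of [21], the frontier is assembled from many initial points. This works well on the convex examples and only partly on the nonconvex one.

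These results raise two questions about nonconvex problems. Does every Pareto optimum have a convergence ball of reasonable size? How many such balls are needed to cover the Pareto set? In the worst case there may be no convergence ball at all, and the Pareto set may have exponentially many components. We show that, for a fixed number of objectives, a small random perturbation gives both questions a polynomial answer.

The model is that of smoothed analysis [20]. An arbitrary function $\bar F$ is fixed first, and then

$$F_j(x)=\bar F_j(x)+g_j^Tx+\tfrac12x^T\operatorname{Diag}(d_j)x,\qquad j=1,\dots,m,\tag{1.2}$$

where all entries of $g_j,d_j\in\mathbb R^l$ are independent $\mathcal N(0,\sigma^2)$ variables. Variables and objectives are scaled so that the gradients, the Hessians and the Lipschitz constants of the Hessians are at most one on $[-2,2]^l$. We consider the optima that lie in $[-1,1]^l$.

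With indefinite Hessians the subproblem of [11, 21] can be unbounded, so we apply Newton's method to the optimality system. Put $k:=m-1$ and let $\mathbf 1$ be the vector of ones. Fix $Q\in\mathbb R^{m\times k}$ whose columns form an orthonormal basis of $\mathbf 1^\perp$. For $z=(x,w)\in U\times\mathbb R^k$, define

$$\lambda(w):=\frac{\mathbf 1}{m}+\frac{Qw}{\sqrt m},\qquad G(z):=\sum_{j=1}^m\lambda_j(w)\nabla F_j(x).\tag{1.3}$$

Every Pareto optimum gives a zero of $G$. The following iteration is the usual corrector of continuation methods; see [13].

**ALGORITHM 1.1.**

Step 1. *Choose a center $z_0$ at which $G'(z_0)$ is surjective, and an initial point $y_0$. Set $V:=\ker G'(z_0)$ and $n:=0$.*

Step 2. *Find $u\in V^\perp$ such that $G'(y_n)u=-G(y_n)$.*

Step 3. *Set $y_{n+1}:=y_n+u$, increase $n$ by one, and return to Step 2.*

Let $K=(lm/(\sigma\delta))^{Cm}$ with a suitable absolute constant $C$. Under the normalization above, and outside an event of probability $\delta$, we obtain the following.

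- Every $1/K$-approximate Pareto optimum, paired with suitable weights, is the center of a convergence ball of radius at least $1/(24K)$ (Theorem 3.2(i)).
- At most $K$ convergence balls cover all of these points. The exact optima lie on at most $K$ patches of dimension $m-1$, and Algorithm 1.1 computes any point of a patch at a quadratic rate (Theorem 3.2(ii) and (iii)).
- Any routine that approximates Pareto sets over boxes to accuracy $K^{-O(1)}$ yields covering patches after an expected $K^{O(m)}$ calls (Theorem 4.1). For Hessians of bandwidth $q$, the expected total work is $K^{O(m+q)}$ (Theorem 4.2).

Example 4.1 shows that the exponent in the number of patches must be at least linear in $m$. It also shows that no polynomial bound holds without the perturbation, or for all local Pareto optima.

Three limitations should be kept in mind. The patches may contain zeros of $G$ that are not Pareto optimal. For general $F$, locating the patches still requires global search, although only to inverse polynomial accuracy. Finally, our proof uses the quadratic terms in (1.2), and we make no claim for purely linear perturbations.

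The closest earlier results belong to two lines of work. The first, begun by Smale [19] and continued by de Melo [10], describes the critical set of a generic smooth problem as a stratified set. It gives no bounds on size or conditioning. Quantitative versions of Sard's theorem [22] and probabilistic estimates of condition numbers [6] treat all critical points or zeros alike. By Example 4.1, a count of all critical components is necessarily exponential in $l$.

The second line bounds the smoothed number of Pareto optima of *discrete* problems with perturbed *linear* objectives. It is due to Beier and Vöcking [2], Röglin and Teng [18], Moitra and O'Donnell [16], and Brunsch and Röglin [5]. Theorem 3.2 is a counterpart for continuous nonlinear problems, where the Pareto set is infinite and its conditioning must be controlled at every point. Theorem 4.1 parallels the passage from approximate to exact optimization in [3]. Smoothed bounds for methods of scalar continuous optimization appear in [9]. We know of no earlier bound, polynomial in the dimension, for either of the two questions above.

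The proof counts zeros of $G$ by a regularized integral of Kac–Rice type [1]. Global optimality enters through an injectivity argument, in the spirit of the Alexandrov–Bakelman–Pucci estimate [7] and Minty's parametrization [15]. Those arguments rest on convexity or monotonicity, which fail at unsupported Pareto optima. We recover approximate monotonicity by slicing along differences of the objectives, and we handle indefinite Hessians by Markov's polynomial inequality. An eigenvalue-counting estimate of Combes, Germinet and Klein [8] then controls the conditioning.

Section 2 collects notation and auxiliary results. Section 3 contains the convergence criterion and the main theorem. Section 4 gives the algorithmic consequences and the example.

## 2. Notation and preliminary results

Norms are Euclidean or the induced operator norms, unless indicated otherwise. The closed ball of center $z$ and radius $r$ is $\mathbf B[z,r]$, and inequalities between vectors are componentwise. The density of $\mathcal N(0,\eta^2I_l)$ is denoted by $\varphi_\eta$. We write

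$$N:=l+k,\qquad X:=[-1,1]^l,\qquad \widehat X:=[-2,2]^l\subseteq U.$$

All constants implied by $O(\cdot)$ are absolute.

### 2.1. Preliminary results about multiobjective optimization

Our assumption on $F$ is that, for all $j$ and all $x,y\in\widehat X$,

$$\|\nabla F_j(x)\|\le1,\qquad\|\nabla^2F_j(x)\|\le1,\qquad\|\nabla^2F_j(x)-\nabla^2F_j(y)\|\le\|x-y\|.\tag{2.1}$$

In the model (1.2) this is an event. If $\bar F$ satisfies these bounds with an additional factor $1/2$, then by Markov's inequality the event has probability at least $1-40lm\sigma^2$.

**DEFINITION 2.1.** *Let $\varepsilon\ge0$. A point $x\in\widehat X$ is $\varepsilon$-optimal for $F$ if no $y\in\widehat X$ satisfies $F(y)<F(x)-\varepsilon\mathbf 1$. The set of $\varepsilon$-optimal points in $X$ is denoted by $P_\varepsilon$.*

Thus $P_0$ contains every Pareto optimum and every weak Pareto optimum of (1.1) that lies in $X$. Put

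$$W:=\{w:\lambda(w)\ge0\},\qquad\widehat W:=W+\mathbf B[0,1],\qquad Z:=\widehat X\times\widehat W.$$

We have $\|\lambda(w)-\lambda(w')\|_1\le\|w-w'\|$, so $\|\lambda(w)\|_1\le2$ on $\widehat W$. Also $\widehat W\subseteq\mathbf B[0,2\sqrt m]$. The derivative of $G$ is

$$G'(z)=[H(z),B(x)],\qquad H(z):=\sum_j\lambda_j(w)\nabla^2F_j(x),\qquad B(x):=\frac{\mathrm DF(x)^TQ}{\sqrt m}.$$

Under (2.1), for $z,z'\in Z$,

$$\|B(x)\|\le1,\qquad\|G'(z)\|\le3,\qquad\|G'(z)-G'(z')\|\le3\|z-z'\|.\tag{2.2}$$

Indeed, $\|H\|\le2$, the map $H$ is $\sqrt5$-Lipschitz, and $B$ is $1$-Lipschitz. The conditioning of $G$ is measured by

$$\mu(z):=\min_{\|v\|=1}\|G'(z)^Tv\|,$$

which is $3$-Lipschitz and at most $3$ on $Z$. Finally, let

$$S_\varepsilon:=\{z\in P_\varepsilon\times W:\ \|G(z)\|\le\sqrt{2\varepsilon}\}.$$

**LEMMA 2.2.** *Suppose that (2.1) holds. For every $x\in P_\varepsilon$ there is $w$ with $(x,w)\in S_\varepsilon$.*

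*Proof.* Let $v$ be the element of least norm in the convex hull of the $\nabla F_j(x)$. Then $\|v\|\le1$ and $\nabla F_j(x)^Tv\ge\|v\|^2$ for all $j$. Hence $x-v\in\widehat X$ and $F_j(x-v)\le F_j(x)-\|v\|^2/2$ for all $j$. This forces $\|v\|^2\le2\varepsilon$. □

### 2.2. Preliminary results about matrices

The first lemma makes a symmetric matrix invertible by a positive shift, while losing only a constant factor in the determinant.

**LEMMA 2.3.** *Let $H\in\mathbb R^{l\times l}$ be symmetric and let $\nu>0$. There is $\omega\in\{\nu,2\nu,\dots,8l^2\nu\}$ such that*

$$\|(H+\omega I)^{-1}\|\le\frac1\nu\qquad\text{and}\qquad\det(H^2+\nu^2I)^{1/2}\le2\,|\det(H+\omega I)|.$$

*Proof.* Let $p(u):=\det(H+uI)$, and let $\|p\|$ be the maximum of $|p|$ on $[0,8l^2\nu]$. Markov's polynomial inequality [4] states that $\|p'\|\le(2l^2/a)\|p\|$ for polynomials of degree at most $l$ on an interval of length $a$. Hence $\|p^{(j)}\|\le(4\nu)^{-j}\|p\|$. By Taylor's formula,

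$$|p(u')-p(u)|\le(e^{1/4}-1)\|p\|\le0.3\|p\|$$

whenever $u\in[0,8l^2\nu]$, $u'\in\mathbb C$ and $|u'-u|\le\nu$.

Choose a grid point $\omega$ within $\nu$ of a maximizer of $|p|$. Then $|p(\omega)|\ge0.7\|p\|$, so $p$ has no zero within $\nu$ of $\omega$. This is the first assertion. The second follows from

$$\det(H^2+\nu^2I)^{1/2}=|p(\mathrm i\nu)|\le1.3\|p\|\le2|p(\omega)|.\qquad\square$$

In the next two lemmas, $H=H^0+\operatorname{Diag}(d)$ and $B=B^0+b$. Here the symmetric matrix $H^0\in\mathbb R^{l\times l}$ and the matrix $B^0\in\mathbb R^{l\times k}$ are fixed. The entries of $d$ and $b$ are independent $\mathcal N(0,\zeta^2)$ variables, with $0<\zeta\le1$. Let $n_H(y)$ count the eigenvalues of $H$ in $[-y,y]$. The following estimate is essentially that of [8]; we include the short proof.

**LEMMA 2.4.** *For $y_1,\dots,y_i\ge0$,*

$$\mathbb P\big(n_H(y_j)\ge j\ \text{ for }j=1,\dots,i\big)\le\prod_{j=1}^i\frac{ly_j}{\zeta}.$$

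*Proof.* We use induction on $i$, the case $i=0$ being trivial. Let $H^{(a)}$ be $H$ without its $a$th row and column. Let $E_a$ be the event that $n_{H^{(a)}}(y_j)\ge j-1$ for $j=2,\dots,i$. By interlacing, the event in the lemma implies every $E_a$. Its indicator is therefore at most $\sum_a\Pi_{aa}1_{E_a}$, where $\Pi$ is the spectral projector of $H$ for $[-y_1,y_1]$.

The event $E_a$ does not depend on $d_a$. Moreover, the spectral averaging inequality $\int_{\mathbb R}\Pi_{aa}\,\mathrm dd_a\le2y_1$ holds. To see this, note that as $d_a$ increases, the ordered eigenvalues increase through intervals with disjoint interiors. For almost every $d_a$, the number $\Pi_{aa}$ is the sum of the velocities of those in $[-y_1,y_1]$.

Since the density of $d_a$ is at most $1/(2\zeta)$, the probability is at most $(y_1/\zeta)\sum_a\mathbb P(E_a)$. The induction hypothesis completes the proof. □

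**LEMMA 2.5.** *Let $\mu:=\min_{\|v\|=1}\|[H,B]^Tv\|$. For $0<t\le1$,*

$$\mathbb P(\mu\le t,\ \|B\|\le1)\le(lm/\zeta)^{O(m)}\,t^{m-1/2}.$$

*Proof.* Condition on $H$ and pass to an orthonormal eigenbasis, with eigenvalues ordered so that $|h_1|\le\dots\le|h_l|$. The rows $B_i$ of $B$ remain independent Gaussian vectors with covariance $\zeta^2I_k$. Put

$$a_i:=(h_i^2+t^2)^{1/2},\qquad M:=\operatorname{Diag}(a_i^2)+BB^T,\qquad u:=\sqrt{2l}\,t.$$

If $\mu\le t$, then $M$ has an eigenvalue at most $2t^2$, so $(M^{-1})_{ii}\ge u^{-2}$ for some $i$. The Schur complement and Woodbury formulas give

$$\frac1{(M^{-1})_{ii}}=a_i^2+B_iR_i^{-1}B_i^T,\qquad R_i:=I_k+\sum_{j\ne i}a_j^{-2}B_j^TB_j.$$

Thus $a_i\le u$, and $B_i$ lies in an ellipsoid of volume at most $(2u)^k(\det R_i)^{1/2}$. Given the other rows, the latter event has probability at most $(u/\zeta)^k(\det R_i)^{1/2}$.

If the matrix of the other rows has norm at most one, then $(\det R_i)^{1/2}$ is bounded by a product of at most $k$ factors $1+1/a_j$, with distinct indices $j\ne i$. Also $1_{\{a_i\le u\}}\le u(1+1/a_i)$. With $m':=\min\{m,l\}$, we obtain

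$$\mathbb P(\mu\le t,\ \|B\|\le1\mid H)\le l\,\zeta^{-k}u^m\prod_{j=1}^{m'}(1+1/a_j).\tag{2.3}$$

Let $\chi(y):=(y^2+t^2)^{-1/2}$ on $[0,1]$ and $\chi(y):=0$ for $y>1$. This function is nonincreasing, $\int_0^\infty\chi\le\ln(3/t)$, and $1+1/a_j\le2+\chi(|h_j|)$. Hence the product in (2.3) is at most

$$3^m\sum_{i=0}^{m'}\ \prod_{j=1}^i\chi(|h_j|).$$

Write each factor as the integral of the indicators of its superlevel sets and apply Lemma 2.4. This yields

$$\mathbb E\prod_{j=1}^i\chi(|h_j|)\le\Big(\frac{l\ln(3/t)}{\zeta}\Big)^i.$$

The expectation of (2.3) is therefore at most $(lm/\zeta)^{O(m)}t^m\ln^m(3/t)$. Finally, $\ln^m(3/t)\le(2m)^m(3/t)^{1/2}$. □

## 3. Convergence analysis of the Newton method

We first give a deterministic criterion at a single point. We then show that, after the perturbation, it holds along the whole Pareto set.

### 3.1. Convergence criterion

The criterion at a point $z_0\in X\times W$ is

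$$\mu(z_0)>0\qquad\text{and}\qquad\|G(z_0)\|\le\mu(z_0)^2/100.\tag{3.1}$$

The following result is of standard Kantorovich type. We prove it in order to fix the constants.

**PROPOSITION 3.1.** *Suppose that (2.1) and (3.1) hold. Put $\mu:=\mu(z_0)$, $R:=\mu/24$ and $V:=\ker G'(z_0)$. There is a $2$-Lipschitz map $\psi$ from the $k$-dimensional ball $V\cap\mathbf B[0,R]$ into $Z\cap G^{-1}(0)$ with the following property. If $y_0\in\mathbf B[z_0,R]$ and $v$ is the orthogonal projection of $y_0-z_0$ onto $V$, then*

$$\|y_0-\psi(v)\|\le\frac2\mu\|G(y_0)\|.\tag{3.2}$$

*Moreover, Algorithm 1.1 is well defined and satisfies, for all $n\ge0$,*

$$\|y_{n+1}-\psi(v)\|\le\frac2\mu\|y_n-\psi(v)\|^2,\qquad\|y_n-\psi(v)\|\le2^{-2^n}.\tag{3.3}$$

*Proof.* Consider the convex set of points $z_0+v+u$ with $v\in V$, $u\in V^\perp$ and $\|v\|,\|u\|\le R$. It lies in $Z$, and on it $\|G'-G'(z_0)\|\le\mu/4$. Any two of its points satisfy

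$$\|G(z_0+v+u)-G(z_0+v'+u')\|\ge\tfrac34\mu\|u-u'\|-\tfrac14\mu\|v-v'\|.\tag{3.4}$$

Let $A$ be the restriction of $G'(z_0)$ to $V^\perp$, so that $\|A^{-1}\|=1/\mu$. We have

$$\|G(z_0+v)\|\le\frac{\mu^2}{100}+\frac32R^2\le\frac{\mu^2}{64}.$$

Hence $u\mapsto u-A^{-1}G(z_0+v+u)$ is a $1/4$-contraction of $V^\perp\cap\mathbf B[0,R]$ into itself. Its fixed point $u(v)$ has norm at most $\mu/48=R/2$. Put $\psi(v):=z_0+v+u(v)$. The Lipschitz bound and (3.2) follow from (3.4).

On the set considered, the restriction of $G'$ to $V^\perp$ has an inverse of norm at most $4/(3\mu)$. Together with (2.2), this gives the first inequality of (3.3) as long as $y_n$ lies in the set. The initial error is at most $3R/2=\mu/16$. By induction all later errors are at most $\mu/128<R/2$, so the iterates stay in the set. The $n$th error is at most $(\mu/2)8^{-2^n}\le2^{-2^n}$. □

We call $\mathbf B[z_0,\mu(z_0)/24]$ the *convergence ball* of $z_0$, and the image of $\psi$ its *patch*. By (3.2), the patch contains every zero of $G$ in the convergence ball.

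### 3.2. Estimation of the radii and the number of convergence balls

The main result of the paper is the following.

**THEOREM 3.2.** *There is an absolute constant $C$ with the following property. Let $l\ge1$, $m\ge2$ and $\sigma,\delta\in(0,1]$, and put*

$$K:=\Big(\frac{lm}{\sigma\delta}\Big)^{Cm}.$$

*Let $F$ be given by (1.2), with an arbitrary twice continuously differentiable $\bar F$. Outside an event of probability at most $\delta$, assumption (2.1) implies the following assertions.*

(i) *Every $z\in S_{1/K}$ satisfies the criterion (3.1), and $\mu(z)\ge1/K$.*

(ii) *There are at most $K$ points of $S_{1/K}$ whose convergence balls cover $S_{1/K}$.*

(iii) *Let $\mathcal M$ be the union of the patches of these points. For $0\le\varepsilon\le1/K$, every point of $S_\varepsilon$ lies within $2K\sqrt{2\varepsilon}$ of $\mathcal M$. In particular, every Pareto optimum in $X$ is the $x$-component of a point of $\mathcal M$.*

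The proof compares two estimates of one integral. For $0<r\le1$, put

$$\rho_r:=\frac r{48N},\qquad\eta_r:=\frac{r\rho_r}{\sqrt{2N}},$$

and define

$$J_r(z):=\det\big(G'(z)G'(z)^T+r^2I\big)^{1/2},\qquad\kappa_r(z):=J_r(z)\,\varphi_{\eta_r}(G(z)).$$

Each approximate zero of $G$, even a singular one, contributes a definite amount to the integral of $\kappa_r$.

**LEMMA 3.3.** *Suppose that (2.1) holds, $z_0\in X\times W$, and $\|G(z_0)\|\le r^2/(200N^2)$. Then*

$$\int_{\mathbf B[z_0,\rho_r]}\kappa_r(z)\,\mathrm dz\ge\frac1{20}\Big(\frac{\rho_r}{\sqrt N}\Big)^k.$$

*Proof.* Write $A:=G'(z_0)$, $\rho:=\rho_r$ and $\eta:=\eta_r$. Let $p$ be the centered Gaussian density on $\mathbb R^N$ with covariance $\eta^2(A^TA+r^2I)^{-1}$. Since $\det(A^TA+r^2I)^{1/2}=r^kJ_r(z_0)$, we have

$$J_r(z_0)\,\varphi_\eta(Au)\ge(\sqrt{2\pi}\,\eta/r)^k\,p(u)\ge(\rho/\sqrt N)^k\,p(u).\tag{3.5}$$

By Markov's inequality, the ellipsoid $\|Au\|^2+r^2\|u\|^2\le2N\eta^2$ has $p$-measure at least $1/2$. On it $\|u\|\le\rho$, and

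$$\|G(z_0+u)-Au\|\le\frac{r^2}{200N^2}+\frac32\rho^2\le\frac{r^2}{96N^2}=\frac\eta{\sqrt{2N}}.$$

It follows that $\|G(z_0+u)\|^2\le\|Au\|^2+3\eta^2$, and so

$$\varphi_\eta(G(z_0+u))\ge e^{-3/2}\varphi_\eta(Au).$$

The singular values of $G'(z_0+u)$ differ from those of $A$ by at most $3\rho=r/(16N)$. Thus

$$J_r(z_0+u)\ge\Big(1-\frac1{16N}\Big)^lJ_r(z_0)\ge\frac12J_r(z_0).$$

Integrate (3.5) over the ellipsoid and use $e^{-3/2}/4>1/20$. □

The next lemma is the step that uses global optimality. It is deterministic, and it removes the exponential dependence on $l$. From now on,

$$s:=\frac\sigma{\sqrt m},\qquad\nu:=\frac s{17l^3},\qquad\tau:=\frac{\nu^3}{85\sqrt l}.\tag{3.6}$$

**LEMMA 3.4.** *Let $F^0_1,\dots,F^0_m$ have $1$-Lipschitz Hessians and satisfy $\|\nabla F_j^0-\nabla F_m^0\|\le4$ on $\widehat X$. Fix $w\in\widehat W$ and put $\phi:=\sum_j\lambda_j(w)F_j^0$. Let $\mathcal T_w$ be the set of $x\in\widehat X$ that are $\nu^3/5$-optimal for the objectives*

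$$y\mapsto F_j^0(y)-\nabla\phi(x)^Ty,\qquad j=1,\dots,m.$$

*Then $\mathcal T_w$ can be partitioned into at most $8l^2\tau^{-k}$ Borel sets with the following property. For each set there is $\omega\in[\nu,8l^2\nu]$ such that, on this set, the map $\Psi(x):=\nabla\phi(x)+\omega x$ is injective and*

$$\det\big((\nabla^2\phi(x))^2+\nu^2I\big)^{1/2}\le2\,|\det\Psi'(x)|.$$

*Proof.* Put $\tau_1:=\nu^3/5$. Each difference $F_j^0-F_m^0$ varies by at most $16\sqrt l$ on $\widehat X$. The range of $(F_j^0-F_m^0)_{j\le k}$ is therefore covered by at most $(17\sqrt l/\tau_1)^k=\tau^{-k}$ disjoint cubes of side $\tau_1$.

Classify $x\in\mathcal T_w$ by its cube and by the smallest $\omega$ that Lemma 2.3 provides for $\nabla^2\phi(x)$. This gives the stated number of sets and the determinant inequality. It remains to prove injectivity.

Let $x,x'$ be in the same class. By the definition of $\mathcal T_w$, some $j$ satisfies

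$$F_j^0(x')-F_j^0(x)-\nabla\phi(x)^T(x'-x)\ge-\tau_1.$$

As $x$ and $x'$ have the same cube,

$$F_m^0(x')-F_m^0(x)-\nabla\phi(x)^T(x'-x)\ge-2\tau_1.$$

Exchanging $x$ and $x'$ and adding the two inequalities, we get

$$(\nabla\phi(x')-\nabla\phi(x))^T(x'-x)\ge-4\tau_1.$$

Suppose that $\Psi(x)=\Psi(x')$. Then $\omega\|x'-x\|^2\le4\tau_1$, so $\|x'-x\|<\nu$. But $\|\Psi'(x)^{-1}\|\le1/\nu$ and $\Psi'$ is $2$-Lipschitz. Hence

$$0=\|\Psi(x')-\Psi(x)\|\ge\nu\|x'-x\|-\|x'-x\|^2,$$

which forces $x'=x$. □

We now bound the integral from above. For $0<t\le\infty$, define

$$\mathcal E:=\{(x,w)\in Z:\ x\text{ is }\tau\text{-optimal for }F,\ \|G(x,w)\|\le\tau\},$$

$$\mathcal I(r,t):=\int_{\mathcal E\cap\{\mu\le t\}}\kappa_r(z)\,\mathrm dz.$$

**PROPOSITION 3.5.** *After enlarging the probability space, there is an event $\Omega_1$ of probability at least $1-\delta/3$ with the following property. If $\Omega$ is the event that both $\Omega_1$ and (2.1) hold, then for $0<r\le\tau$ and $0<t\le\infty$,*

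$$\mathbb E\big[1_\Omega\,\mathcal I(r,t)\big]\le\Big(\frac{lm}{\sigma\delta}\Big)^{O(m)}\min\{1,t\}^{m-1/2}.$$

*Proof.* **Splitting the perturbation.** Let $\Gamma:=[g_1,\dots,g_m]$ and put

$$g:=\frac{\Gamma\mathbf 1}{m},\qquad b:=\frac{\Gamma Q}{\sqrt m},\qquad d:=\frac1m\sum_jd_j.$$

Then $\Gamma=g\mathbf 1^T+\sqrt m\,bQ^T$. The entries of $g,b,d$ are independent $\mathcal N(0,s^2)$ variables, and they are independent of the differences $d_j-d$.

Put $\zeta:=\delta\tau/(6m\sqrt l)$, which is less than $s$. Write $b=b^0+b^1$ and $d=d^0+d^1$ with independent Gaussian summands, where the entries of $b^1$ and $d^1$ have variance $\zeta^2$. Accordingly,

$$F(x)=F^0(x)+(g^Tx)\mathbf 1+F^1(x),$$

$$F^1(x):=\tfrac12\big(x^T\operatorname{Diag}(d^1)x\big)\mathbf 1+\sqrt m\,Q(b^1)^Tx,$$

where $F^0$, $g$ and $(b^1,d^1)$ are independent. Marking by superscripts the objects built from $F^0$ and $F^1$, we have

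$$G=G^0+g+G^1,\qquad H=H^0+\operatorname{Diag}(d^1),\qquad B=B^0+b^1.\tag{3.7}$$

Let $\theta$ be the Euclidean norm of the $lm$ entries of $(b^1,d^1)$, and let $\Omega_1:=\{2\sqrt m\,\theta\le\tau\}$. Since $\mathbb E\theta\le\zeta\sqrt{lm}$, this event has probability at least $1-\delta/3$. On $\Omega_1$, throughout $Z$,

$$\|\nabla F_j^1\|\le\tau,\qquad\|G^1\|\le2\tau\le\nu,\qquad\|H-H^0\|\le\tau\le\nu/l.\tag{3.8}$$

Condition on $F^0$. We may assume that it satisfies the hypotheses of Lemma 3.4, because otherwise $\Omega$ cannot occur.

**A pointwise bound.** Suppose that $\Omega$ occurs and $z=(x,w)\in\mathcal E$. The difference between $F_j(y)$ and $F_j^0(y)-G^0(z)^Ty$ is

$$F_j^1(y)+(G(z)-G^1(z))^Ty,$$

which is $4\tau$-Lipschitz in $y$. The diameter of $\widehat X$ is $4\sqrt l$, and $\tau+16\sqrt l\,\tau\le\nu^3/5$. Hence $x\in\mathcal T_w$, a set that depends only on $F^0$.

Since $r\le\nu$ and $\|B\|\le1$,

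$$J_r(z)^2\le\det(H^2+\nu^2I)\,\det\big(I_k+B^T(H^2+\nu^2I)^{-1}B\big)\le(2/\nu)^{2k}\det(H^2+\nu^2I).$$

By (3.8) and Weyl's inequality, each eigenvalue of $(H^2+\nu^2I)^{1/2}$ is at most $1+1/l$ times a corresponding eigenvalue of $((H^0)^2+\nu^2I)^{1/2}$. Let $\Psi$ be the map attached to the class of $x$ in Lemma 3.4. We conclude that

$$1_\Omega1_{\mathcal E}(z)\,\kappa_r(z)\le2e\Big(\frac2\nu\Big)^k1_{\Omega_1}1_{\{\|B(x)\|\le1\}}1_{\mathcal T_w}(x)\,|\det\Psi'(x)|\,\varphi_{\eta_r}(G(z)).\tag{3.9}$$

**Averaging.** By (3.7), $\mu(z)$ does not depend on $g$, and on the right of (3.9) only the last factor does. Its expectation over $g$ is $\varphi_{s'}(G^0(z)+G^1(z))$, where $s'^2:=s^2+\eta_r^2$. On $\Omega_1$,

$$\|G^0(z)+G^1(z)-\Psi(x)\|\le\nu+16l^{5/2}\nu\le s/\sqrt l.$$

Put $s''^2:=(1+1/l)s'^2$. If $\|y-y'\|\le s'/\sqrt l$, then $\|y\|^2\le(1+1/l)(\|y'\|^2+s'^2)$, and hence $\varphi_{s'}(y')\le e\,\varphi_{s''}(y)$. The expectation over $g$ is thus at most $e\,\varphi_{s''}(\Psi(x))$, which depends only on $F^0$.

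Next average over $(b^1,d^1)$. By (3.7) and Lemma 2.5, the probability that $\mu(z)\le t$ and $\|B(x)\|\le1$ is at most

$$\pi(t):=(lm/\zeta)^{O(m)}\min\{1,t\}^{m-1/2}.$$

Finally, $\Psi$ is injective on each class. By the area formula, the integral of $|\det\Psi'|\,\varphi_{s''}(\Psi)$ over a class is at most one. Summing over the classes and integrating over $w$ gives

$$\mathbb E\big[1_\Omega\,\mathcal I(r,t)\mid F^0\big]\le16e^2l^2\Big(\frac2{\nu\tau}\Big)^k\operatorname{vol}(\widehat W)\,\pi(t).$$

The assertion follows from (3.6), the definition of $\zeta$, and $\operatorname{vol}(\widehat W)\le(4\sqrt m)^k$. □

*Proof of Theorem 3.2.* For $i\ge0$ let $r_i:=2^{-i}\tau$ and $\rho_i:=\rho_{r_i}$. Let $t_0:=\infty$, and $t_i:=2r_i$ for $i\ge1$. Define

$$Y_i:=20\,(\sqrt N/\rho_i)^k\,1_\Omega\,\mathcal I(r_i,t_i).$$

Since $m-\frac12-k=\frac12$, Proposition 3.5 gives

$$\mathbb EY_i\le\Lambda2^{-i/2},\qquad\text{where }\ 1\le\Lambda=(lm/(\sigma\delta))^{O(m)}.$$

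Let $i_*\ge1$ be the least integer with $\Lambda2^{-i_*/2}\le\delta/3$. Put $r_*:=r_{i_*}$ and define $\varepsilon_*$ by

$$\sqrt{2\varepsilon_*}=r_*^2/(200N^2).$$

We have $r_*\ge\tau\delta^2/(18\Lambda^2)$. Hence the absolute constant $C$ can be chosen so that

$$K\ge\max\{1/\varepsilon_*,\ 1/r_*,\ 12\Lambda/\delta\}.$$

By Markov's inequality, outside an event of probability at most $\delta$, the event $\Omega_1$ occurs and

$$Y_{i_*}<1,\qquad\sum_{i\ge0}Y_i\le12\Lambda/\delta\le K.\tag{3.10}$$

Fix such an outcome for which (2.1) holds.

Let $z\in S_{\varepsilon_*}$ and $i\le i_*$. If $i\ge1$, suppose also that $\mu(z)\le r_i$. At every point of $\mathbf B[z,\rho_i]$, the $x$-component is $(\varepsilon_*+\rho_i)$-optimal, $\|G\|\le\sqrt{2\varepsilon_*}+3\rho_i$, and $\mu\le t_i$. This ball therefore lies in $\mathcal E\cap\{\mu\le t_i\}$. Lemma 3.3 now shows that

$$\text{any set of such points with mutual distances}>2\rho_i\text{ has at most }Y_i\text{ elements.}\tag{3.11}$$

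Take $i=i_*$. By (3.10) and (3.11), $\mu>r_*$ throughout $S_{\varepsilon_*}$. On this set $\|G\|\le r_*^2/(200N^2)\le\mu^2/100$. Since $S_{1/K}\subseteq S_{\varepsilon_*}$, assertion (i) follows.

For (ii), choose points of $S_{1/K}$ successively, each outside the convergence balls of its predecessors. Put a chosen point into group $0$ if $\mu>r_1$. Put it into group $i$, where $1\le i<i_*$, if $r_{i+1}<\mu\le r_i$. Two points of group $i$ are at distance greater than $r_i/48$, which is at least $2\rho_i$ because $N\ge2$. By (3.11), group $i$ has at most $Y_i$ points. The selection therefore ends after at most $K$ steps, and the balls then cover $S_{1/K}$.

Assertion (iii) follows from (i), (ii), the error bound (3.2) and Lemma 2.2. □

**REMARK 3.1.** Suppose that all Pareto optima of $F$ on $\widehat X$ lie in $X$. By compactness, every point of $\widehat X$ is weakly dominated by one of them. The Pareto set on $\widehat X$ is then exactly the nondominated part of the projection of $\mathcal M$. In this sense, the problem in $l$ variables reduces without error to a problem on at most $K$ balls of dimension $m-1$.

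## 4. Applications

Throughout this section $K$ is the number in Theorem 3.2. We call $F$ *regular* if it satisfies (2.1) and the three assertions of that theorem. In the model (1.2), the probability that $F$ satisfies (2.1) but is not regular is at most $\delta$.

### 4.1. From approximate Pareto sets to Newton patches

Let $Y\subseteq\widehat X$ be a closed box. An *$\varepsilon$-approximate Pareto set* of $Y$ is a finite set $A(Y)\subseteq Y$ such that every $y\in Y$ has some $a\in A(Y)$ with $F(a)\le F(y)+\varepsilon\mathbf 1$. This is the additive form of the notion in [17].

The following algorithm uses a routine that returns such sets. It splits one coordinate at a time, as in classical enumeration schemes [14].

**ALGORITHM 4.1.**

Step 1. *Set $h:=1/(1200K^2\sqrt{l+1})$ and $\varepsilon:=(h/(8lK))^2$. Compute $A(\widehat X)$. Call a point $a$ acceptable if no $a'\in A(\widehat X)$ satisfies $F(a')<F(a)-\varepsilon\mathbf 1$.*

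Step 2. *Draw $u_1,\dots,u_l$ independently and uniformly from $[0,h)$. Set $\mathcal L_0:=\{X\}$.*

Step 3. *For $i=1,\dots,l$, cut each box of $\mathcal L_{i-1}$ into closed boxes along the hyperplanes $x_i\in u_i+h\mathbb Z$. Let $\mathcal L_i$ consist of the pieces $Y$ for which $A(Y)$ contains an acceptable point.*

Step 4. *Let $W_h$ consist of the $w\in W$ for which all entries of $\lambda(w)$ are multiples of $1/\lceil m/h\rceil$. Return all pairs $(c,w)$ that satisfy (3.1), where $c$ is the center of a box of $\mathcal L_l$ and $w\in W_h$.*

**THEOREM 4.1.** *Let $F$ be regular. Then the patches of the points returned by Algorithm 4.1 contain $S_0$, and hence their projections contain every Pareto optimum in $X$. The routine is called only with accuracy $\varepsilon=K^{-O(1)}$. The numbers of calls and of pairs tested have expectation $K^{O(m)}$ over the choices in Step 2.*

*Proof.* Let $z=(x,w)\in S_0$, and let $Y$ be a box containing $x$. Some $a\in A(Y)$ satisfies $F(a)\le F(x)+\varepsilon\mathbf 1$. This point is acceptable, since $x\in P_0$. By induction on $i$, the point $x$ lies in a box of $\mathcal L_l$.

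Every point of $W$ is within $h$ of $W_h$. So Step 4 tests a pair $z'$ with

$$\|z'-z\|\le h\sqrt{l+1}=\frac1{1200K^2}.$$

By (2.2) and Theorem 3.2(i), $\|G(z')\|\le1/(400K^2)$ and $\mu(z')\ge1/(2K)$. Thus $z'$ satisfies (3.1), and $z$ lies in its convergence ball. Since $G(z)=0$, the point $z$ lies on the patch of $z'$.

It remains to count. Every acceptable point is $2\varepsilon$-optimal, by the defining property of $A(\widehat X)$. Hence, for $i\ge1$, the size of $\mathcal L_i$ is at most the number of cells of the full shifted grid that meet $P_{2\varepsilon}$.

By Lemma 2.2 and Theorem 3.2(iii), the set $P_{2\varepsilon}$ lies within $4K\sqrt\varepsilon=h/(2l)$ of the projection of $\mathcal M$. Each patch is a $2$-Lipschitz image of a $k$-dimensional ball of radius at most $1/8$. Consequently $P_{2\varepsilon}$ is covered by at most $K(1+l/h)^k$ balls of radius $h/l$, which do not depend on the shifts.

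In each coordinate, such a ball is cut by at most $2/l$ hyperplanes on average. By independence, it meets at most $(1+2/l)^l\le e^2$ cells on average. Therefore

$$\mathbb E|\mathcal L_i|\le e^2K(1+l/h)^k=K^{O(m)}.$$

Each box is cut into at most $2/h+2$ pieces, and $|W_h|\le(m/h+2)^k$. The asserted bounds follow. □

### 4.2. Objectives with banded Hessians

We say that $F$ has *bandwidth* $q$ if $\partial_a\partial_bF_j=0$ on $\widehat X$ for all $j$ whenever $|a-b|>q$. Separable objectives have bandwidth zero. The perturbation (1.2) preserves this property. Below, real arithmetic operations, comparisons, rounding, random draws, and evaluations of $F$ and its first two derivatives have unit cost.

**THEOREM 4.2.** *Let $F$ be given by (1.2), where $\bar F$ has bandwidth $q$, and let $\sigma,\delta\in(0,1]$. Outside an event of probability at most $\delta$, assumption (2.1) implies the following. Algorithm 4.1 can be carried out with expected cost*

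$$\Big(\frac{lm}{\sigma\delta}\Big)^{O(m(m+q))},$$

*and it returns patches whose projections contain all Pareto optima in $X$. Given its parameter $v$, any point of a patch is obtained to accuracy $\xi\in(0,1/2)$ in $\lceil\log_2\log_2(1/\xi)\rceil$ steps of Algorithm 1.1.*

*Proof.* By Theorem 4.1 and (3.3), it suffices to compute $A(Y)$ at cost $(l/\varepsilon)^{O(m+q)}$. We use the standard dynamic program with rounded objective values.

Put $x^{[i]}:=(x_1,\dots,x_i,0,\dots,0)$ and write

$$F(x)=F(0)+\sum_{i=1}^l\big(F(x^{[i]})-F(x^{[i-1]})\big).$$

The $i$th term is an integral of $\partial_iF$ along the $i$th coordinate. It therefore depends only on $x_{i-q},\dots,x_i$, and its entries lie in $[-2,2]$.

Place a grid of mesh at most $\varepsilon/(2\sqrt l)$ on each side of $Y$. Round the entries of each term down to multiples of $\varepsilon/(2l)$. The state of a partial grid vector $(x_1,\dots,x_i)$ consists of its last $q$ coordinates and the sum of its $i$ rounded terms. There are $(l/\varepsilon)^{O(m+q)}$ states, and the next state is determined by the present one and $x_{i+1}$.

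For $i=1,\dots,l$, keep one partial vector for each reachable state. Let $A(Y)$ be the final list. Every $y\in Y$ is within $\varepsilon/2$ of a grid vector $y'$. The retained vector $a$ with the same final state as $y'$ satisfies

$$F(a)\le F(y')+\tfrac\varepsilon2\mathbf 1\le F(y)+\varepsilon\mathbf 1.\qquad\square$$

We close with an example that marks the limits of Theorem 3.2.

**EXAMPLE 4.1.** Let $l\ge k$ and $0<h\le1/(8l)$. Let $c_1,\dots,c_k$ be the first $k$ unit vectors of $\mathbb R^l$, and put $c_m:=-(c_1+\dots+c_k)$. Consider the separable objectives

$$\bar F_j(x):=\frac{h^3}2\sum_{i=1}^l\Big(1-\cos\frac{x_i}h\Big)+\frac{h^2}8c_j^Tx,$$

and take $\sigma:=h^2/(36m^2\sqrt{lm})$. By Markov's inequality, with probability at least $1/2$,

$$\|\nabla F_j-\nabla\bar F_j\|\le\frac{h^2}{8m^2}\quad\text{on }\widehat X\text{ for all }j.\tag{4.1}$$

Assume (4.1). Then (2.1) holds. At a zero of $G$ in $Z$, for each $i$,

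$$\frac{h^2}2\Big|\sin\frac{x_i}h\Big|\le\frac{h^2}4+\frac{h^2}{4m^2}<\frac{h^2}2.$$

No such zero lies on a hyperplane $x_i\in h(\pi/2+\pi\mathbb Z)$. Since patches are connected, the projection of a patch contains at most one point of the lattice $2\pi h\mathbb Z^l$.

(a) *The exponent must be at least linear in $m$.* Take $l=k$. Then $\max_jc_j^Tu\ge k^{-3/2}\|u\|$ for every $u$. The cosine sum vanishes at lattice points. So for a lattice point $x\in X$ and any other $y\in\widehat X$,

$$\max_j\big(F_j(y)-F_j(x)\big)\ge\frac{h^2}8\big(k^{-3/2}-m^{-2}\big)\|y-x\|>0.$$

All lattice points of $X$ therefore belong to $P_0$. Covering $S_0$ requires at least $(2\pi h)^{-k}=c(m)\,\sigma^{-(m-1)/2}$ patches, where $c(m)>0$ depends only on $m$.

(b) *The perturbation is necessary.* Take $m=2$, any $l$, and $F=\bar F$. Every lattice point minimizes $F_1+F_2$ and is thus Pareto optimal. At least $3^l$ patches are needed.

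(c) *The theorem does not extend to local Pareto optima.* Take $m=2$ and any $l$, and assume (4.1). Consider the cubes of half-side $\pi h/2$ centered at the points of $\{-2\pi h,0,2\pi h\}^l$. They lie in $X$, and on each of their faces the outward derivative of $F_1+F_2$ is positive. Each cube therefore contains a local minimizer of $F_1+F_2$ in its interior, which is a local Pareto optimum. These points require $3^l$ patches, although $1/\sigma$ is polynomial in $l$.
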